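# An Almost-Linear-Time Approximation Scheme for Euclidean Coalition Formation and Scheduling with a Fixed Robot Team

Claude

*Autonomous unpublished manuscript*

**Abstract.** In heterogeneous multi-robot task allocation with tight coordination, robots must form coalitions, meet at spatially distributed tasks, and finish in minimum time. Mixed-integer programs, learned policies, and training-free samplers such as Discrete Model-Based Diffusion are used on this NP-hard problem, but none is known to approach the optimum in polynomial time. We show that the optimum can be approached in almost linear time on Euclidean instances when the number of robots, the dimension, and a bound on the ratio of robot speeds are fixed. For every fixed $\varepsilon>0$, our algorithm schedules $T$ tasks in time $T^{1+o(1)}$, and with probability at least $1/2$ its makespan is within a factor $1+\varepsilon$ of optimal. A deterministic version runs in polynomial time. Skills, requirements, depots, and non-preemptive task durations are arbitrary. The proof simplifies an optimal schedule by running subteams backward in time, and then replaces most timing information in a geometric dynamic program by prices. The hidden constants are very large, so the contribution is theoretical.

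## I. Introduction

Robot teams often receive tasks that no member can perform alone. A plan must then decide who works with whom, in which order, and who waits. These decisions are coupled, since a detour by one robot can delay every robot that it later meets.

We study heterogeneous multi-robot task allocation (MRTA) with tight coordination, as formulated by Lee et al. [1]. A task can start only when a coalition with the required skills has gathered at its location, and the goal is to minimize the makespan. The problem belongs to the class XD [ST-MR-TA] of [2] and is a form of vehicle routing with synchronized visits [3].

Existing methods include mixed-integer programs and heuristics [3]–[5] and reinforcement learning [6]. Discrete Model-Based Diffusion (Discrete MBD) [1] needs no training and has a convergence guarantee. However, with $R$ robots and $T$ tasks, that guarantee gives a constant success probability only after $\Omega(T^{RT})$ samples. This leaves a basic question open: can any method find near-optimal schedules quickly on every instance, even for two robots?

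Each half of the problem is well understood. For one robot it is the Euclidean traveling salesman problem, which has the approximation schemes of Arora [7] and Mitchell [8]. These extend to a fixed number of identical robots that never have to meet [9]. Without travel it is multiprocessor task scheduling, which has approximation schemes for a fixed number of processors [10]–[12]. To our knowledge, no approximation scheme was known with both travel and meetings for any $R\ge2$.

Two obstacles prevent a direct combination. First, Arora's patching argument reorders a route, which destroys its meetings with other routes. Second, a dynamic program seems to need the duration of every pass through a region, because a partner may be waiting elsewhere. Recording such data leads to quasi-polynomial tables, as in the capacitated routing schemes of [13], [14].

We overcome both obstacles. The contributions are:

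- An approximation scheme with running time $T^{1+o(1)}$ for a fixed team size, dimension, speed ratio, and accuracy (Theorem 1).
- A structure theorem under the same assumptions. Some near-optimal schedule is built from series and parallel compositions, with few kinds of passes through each region (Theorem 2).
- A dynamic program that records the duration of a pass only for $O_\varepsilon(\log\log T)$ levels after a team splits, and afterward records only a price.

We use Arora's random dissection and charging argument [7], a subteam version of the 2-opt move [15], and the separation of large and small jobs from [10]–[12]. Counting passes by type follows [13]. Portals that adapt to the solution appear, in a different form, in [16]. Using the Shapley–Folkman lemma [17] to bound a duality gap goes back to [18].

## II. Preliminaries

The number of robots $R$, the dimension $d\ge2$, the speed ratio $\nu$, and the accuracy $\varepsilon$ are constants, and $1/\varepsilon\ge2$ is an integer. The notation $O(\cdot)$ hides factors depending on $R,d,\nu$, and $O_\varepsilon(\cdot)$ may also hide factors depending on $\varepsilon$.

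A quantity is *polylog* if it is at most $(\log T)^{O_\varepsilon(1)}$, and *polyloglog* if it is at most $(\log\log T)^{O_\varepsilon(1)}$. Thus $2^{\mathrm{polyloglog}}=T^{o(1)}$. We assume that $T$ exceeds a sufficiently large constant, since smaller instances can be solved by enumeration. Logarithms have base 2. Running times count operations on real numbers, including floors and square roots.

### A. Heterogeneous MRTA

Robot $r$ has a depot $o_r\in\mathbb R^d$ and a speed $v_r\in[1,\nu]$. Task $j$ has a location $p_j\in\mathbb R^d$, a duration $\delta_j>0$, and a nonempty family $\mathcal F_j$ of nonempty admissible coalitions. In [1], $\mathcal F_j$ consists of the coalitions whose summed capabilities meet the requirements of $j$. These families can be listed in time linear in the input size, for any number of skills.

A solution gives each task a coalition $\mathcal L_j\in\mathcal F_j$ and a start time $t_j$. It gives each robot a route through the tasks whose coalitions contain it. We minimize $C_{\max}$ subject to

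$$
\begin{aligned}
t_j&\ge \|o_r-p_j\|/v_r &&\text{if $j$ is first on route $r$},\\
t_{j'}&\ge t_j+\delta_j+\|p_j-p_{j'}\|/v_r &&\text{if $j'$ follows $j$ on route $r$},\\
C_{\max}&\ge t_j+\delta_j+\|p_j-o_r\|/v_r &&\text{if $j$ is last on route $r$}.
\end{aligned}\tag{1}
$$

Let OPT be the optimal value. For fixed coalitions and routes, the best makespan is the length of a longest path in an acyclic graph.

### B. Rounding and Random Dissection

**Guessing the scale:** Let
$$C_0=\max_j\Big(\delta_j+\min_{\mathcal L\in\mathcal F_j}\max_{r\in\mathcal L}2\|o_r-p_j\|/v_r\Big).$$
Performing the tasks one at a time shows that $C_0\le\mathrm{OPT}\le TC_0$. We try $O(\log T)$ values $C=2^iC_0$, one of which satisfies $\mathrm{OPT}\le C<2\,\mathrm{OPT}$. A guess for which a later construction fails is discarded.

Join two depots if they are within distance $\nu C$. In an optimal solution, each task is served by depots within distance $\nu C/2$ of it, and all such depots lie in one component. The instance therefore splits into at most $R$ independent sub-instances of diameter $O(C)$. We consider one of them, and choose units so that $C=T/\varepsilon$.

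**Rounding:** Round each duration up to a power of $1+\varepsilon$ that is at least 2. Then move task $j$ to a nearest point of $\varepsilon\delta_j\mathbb Z^d$. Since $\sum_j\delta_j=O(C)$, this changes the makespan of any fixed coalitions and routes by $O(\sum_j(\varepsilon\delta_j+1))=O(\varepsilon C)$.

From now on OPT refers to the rounded sub-instance, and it suffices to reach $\mathrm{OPT}+O(\varepsilon C)$. A *station* is a maximal set of tasks with the same location, duration, and family.

**Dissection:** Choose $2^{D-1}=\Theta(C)$ larger than all durations and such that, after a translation, the instance lies in $[0,2^{D-1})^d$. Then $D=\Theta(\log T)$. Shift the root cube $[0,2^D)^d$ by $-a$, where $a$ is uniform in $\{0,\dots,2^{D-1}-1\}^d$. Halve it recursively down to unit *cells*. Cubes at level $i$ have side $s_i=2^{D-i}$.

A station of duration $\delta$ is *owned* by the cube containing it whose side $s$ satisfies $s/2<\delta\le s$. Each cube owns $O_\varepsilon(1)$ stations, and cells own none. The optimal routes have total length $O(C)$, so $O(C/s)$ cubes of side $s$ contain a task.

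**Parameters:** Let $\eta$ be the largest power of two not exceeding $\varepsilon/D^2$. The Appendix specifies a polylog bound $n\ge D^2$ and a polyloglog bound $\chi$, which depend only on $T$ and the constants. Let $\Lambda$ be the least power of two that is at least $n^2D^2$.

## III. Priced Dynamic Programming

### A. Regions and Pieces

**Regions:** We refine the dissection so that no part holds much more work than its size. Attach each task as a leaf to the cube that owns its station. Cells and tasks are called *addresses*. Order them depth-first, keeping each station contiguous, and number the tasks in this order. Define
$$u(j)=\sum_{j'<j}\big(\delta_{j'}+\|p_{j'}-p_{j'+1}\|\big).$$
A cell receives the value of the last task before it, or 0 if there is none. The order enters each cube once, so $u=O_\varepsilon(DC)$.

A level-$i$ *region* consists of the addresses below one level-$i$ cube that share a value of $\lfloor u/(\Lambda s_i)\rfloor$. The root cube is a single region. A *cut* at level $i$ is a place in the order where this value increases. Level $i$ has $O_\varepsilon(DC/(\Lambda s_i))$ cuts.

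A level-$i$ region $A$ that contains a task has two kinds of children:

- the at most $2^{d+1}$ level-$(i+1)$ regions inside it;
- for each station owned by its cube, the tasks of that station that lie in $A$.

A child of the second kind is a *station region*. It has level $i+1$ and the same cube as $A$. Station regions and regions without tasks are *terminal* and have no children.

Write $s_A=s_i$ if $A$ has level $i$, and let $z_A$ be the lowest corner of its cube. Counting occupied cubes and cuts gives
$$\sum_A s_A=O_\varepsilon(DC).\tag{2}$$
In particular, there are $O_\varepsilon(TD)$ regions.

**Pieces:** A robot's *state* is a pair $(z,\tau)$, where $z$ is its position and the *timer* $\tau\ge0$ is the service time it still owes. The distance between two states is $\|z-z'\|+|\tau-\tau'|$. It is an upper bound on the transition time
$$\Delta_r\big((z,\tau),(z',\tau')\big)=\|z-z'\|/v_r+\max\{\tau-\tau',0\},$$
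which satisfies the triangle inequality. We regard a task as an instant at which each coalition member arrives in state $(p_j,0)$ and leaves in state $(p_j,\delta_j)$.

A *type* consists of a nonempty group $G$ of robots and an entry and exit state for each member. A *piece* of this type with duration $t$ assigns admissible coalitions within $G$, and start times in $[0,t]$, to some set of tasks. For each $r\in G$, consecutive stops must be separated in time by at least $\Delta_r$. The stops are the entry at time 0, the tasks of $r$, and the exit at time $t$.

A piece that contains all tasks, with entry and exit states $(o_r,0)$, is a solution of (1).

A *plan* for $A$ is a family of pieces whose task sets partition the tasks of $A$. Empty task sets are allowed.

**Composition:** A *step* for $G$ is a family of pieces, called its *parts*, whose groups partition $G$. The parts run in parallel, so the duration of the step is their largest duration. A step with at least two parts is a *fork*.

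A sequence of steps for $G$ forms a new piece once we insert *transfers* between consecutive steps and at both ends. A transfer from states $(a_r)$ to states $(b_r)$ takes time $\max_r\Delta_r(a_r,b_r)$. The triangle inequality shows that the result is a valid piece.

A plan for $A$ is *composed* from plans for its children if its pieces are formed in this way and every child piece is used exactly once.

**Legal types:** A state is *legal* for $A$ if it lies within distance $2d\,s_A/\eta$ of $(z_A,0)$ and its coordinates are multiples of $\eta s_A$. Positions are measured from the root corner. A type is legal if all its states are. There are polylog many legal types.

Any piece of legal type in $A$ can be *capped*, that is, replaced by one with the same type and tasks and duration $O(\Lambda s_A)$. To do so, let the whole group visit the tasks together in the order of $u$. We cap a piece only when this shortens it.

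### B. The Algorithm

Let $g=2\log\Lambda$ and $H=g/\varepsilon$. For an *offset* $b\in\{0,\dots,H-1\}$, the *boundary levels* are $0,H+b,2H+b,\dots$.

A nonterminal region at a boundary level is the *top* of a *block*. The block consists of the top and its descendants down to the next boundary level. The nonterminal regions at that next level are its *bottoms*, and they are the tops of other blocks. A block has height less than $2H=O_\varepsilon(\log\log T)$, so it has polylog many regions.

A *label* for $A$ is a legal type together with one of the following:

- a *price*, which is a multiple of $\varepsilon$ in $[0,2^{R-|G|}]$, where $G$ is the group of the type;
- a *deadline*, which is a power of $1+\varepsilon/(4H)$ in $[s_A/\Lambda,\Gamma s_A]$, where $\Gamma$ is a sufficiently large polylog bound.

A *request* is a multiset of at most $n$ labels with at most $\chi$ distinct types. It has polyloglog many distinct labels, so there are $2^{\mathrm{polyloglog}}$ requests per region.

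A plan *answers* a request if its pieces are matched to the labels, have the stated types, and meet the deadlines. Its *cost* is the sum of price times duration over the priced pieces.

We process the blocks from the bottom up. For each region in a block and each request, we record an answering plan, if we find one, and a *value* that bounds its cost from above.

*(a) Solve.* At a terminal region, find a cheapest answer exactly. There are $O(\Lambda)$ identical tasks, or none. If each task starts as early as possible, every robot's ready time is one of $R$ arrival times plus a multiple of the task duration. A recursion over polylog many states therefore finds the shortest piece for each type and number of tasks. A second recursion distributes the tasks among the labels.

*(b) Relabel.* At a bottom, consider every plan stored there by (d). Match its pieces to the requested labels at minimum cost, using their actual durations and ignoring their former prices. Keep the best result.

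*(c) Compose.* At any other region, try all choices of one request per child, and compose under the following rules.

- A piece with a deadline uses only child pieces with deadlines.
- In a piece with price $y$, each step is either one child piece with price $y$ or a fork of child pieces with deadlines.

The *nominal duration* of a piece is the sum of its transfers and of the largest deadline in each step that has deadlines. If the piece has a deadline, its nominal duration must not exceed it. The value is the sum of the children's values, plus price times nominal duration for each priced piece. We minimize this value.

This minimization takes time $2^{\mathrm{polyloglog}}$, because the children's labels have only that many sub-multisets. For each parent label and sub-multiset, a shortest-path computation finds the least nominal duration. Its states are the labels used so far and the exit states of the last step. A second recursion distributes the children's labels among the parent's labels.

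*(d) Store.* At the top, for each request consisting only of priced labels, cap the pieces of the recorded plan and store it.

> **Algorithm 1: Priced Dynamic Programming**
>
> **Inputs:** an instance of (1) and the accuracy $\varepsilon$. **Output:** a feasible solution.
>
> 1. For each guess $C$, split and round the instance.
> 2. For each sub-instance, draw $\lceil\log 2R\rceil$ independent shifts.
> 3. For each shift and each offset, fill in the tables by (a)–(d).
> 4. Request one root piece of price 1 that starts and ends at the depot states, rounded to the nearest legal states. Keep the shortest answer for each sub-instance.
> 5. Combine the coalitions and routes, and recompute start times on the original instance.
> 6. Return the best solution found. If there is none, perform the tasks one at a time.

### C. Theoretical Analysis

**Theorem 1.** *Fix $R,d,\nu$ and $\varepsilon>0$. Consider instances of (1) in $\mathbb R^d$ with $R$ robots whose speeds differ by a factor of at most $\nu$. Algorithm 1, run with a suitable accuracy $\Theta(\varepsilon)$, returns a feasible solution in time*
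$$T\cdot2^{(\log\log T)^{O_\varepsilon(1)}}=T^{1+o(1)}.$$
*With probability at least $1/2$, its makespan is at most $1+\varepsilon$ times the optimum. Trying all shifts gives this ratio deterministically in time $T^{d+1+o(1)}$.*

The geometric part of the proof is the following statement.

**Theorem 2.** *Consider a rounded sub-instance for a correct guess $C$. With probability at least $1/2$ over the shift, every region $A$ has a* reference plan *such that:*

1. *It has at most $n$ pieces, of at most $\chi$ distinct types, all legal.*
2. *If $A$ is terminal, its pieces have duration $O(\Lambda s_A)$. Otherwise it is composed from the children's reference plans, using at most $n$ steps in total.*
3. *The root plan is one piece of the type requested in line 4, with duration at most $\mathrm{OPT}+O(\varepsilon C)$.*

*Proof.* Both theorems are proved in Section VI. ∎

**Role of the prices:** Rounding a duration at all $\Theta(\log T)$ levels would require precision $\varepsilon/\log T$, which is too fine for our tables. A price, in contrast, passes down unchanged until the group splits, and a robot's group splits fewer than $R$ times along any chain of nested pieces. Prices certify only convex combinations of plans. By the time we use them, however, the regions are so small relative to the forks that returning to actual plans costs little.

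**Necessity of the assumptions:** Some restriction on $R$ is needed, by a standard reduction. Given a graph without isolated vertices, place everything at one point. Create a robot with its own skill for each edge, and a unit task for each vertex that requires the robots of its edges. Then OPT is the chromatic number, which has no constant-factor approximation unless P = NP [19].

The case $R=3$ without travel is strongly NP-hard [20], so the dependence on $1/\varepsilon$ cannot be polynomial unless P = NP. We do not know whether the bound on the speed ratio is needed.

## IV. Connection to Discrete MBD

Discrete MBD searches over matrices of robot–task priorities [1]. For each task, its decoder adds robots in priority order whenever they reduce the unmet requirement, and it may then remove redundant members. It orders the tasks by the average priority of their coalitions and starts each as early as possible.

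**Remark 1.** For skill-based families, the output of Algorithm 1 can be written in this encoding if $T+1$ priority levels are allowed instead of $T$.

First shrink each coalition to a minimal admissible one. The start times remain feasible by the triangle inequality. Rank the tasks $0,\dots,T-1$ by start time. Give a robot the rank of task $j$ as its priority level if it belongs to $\mathcal L_j$, and the last level $T$ otherwise.

By minimality, each member reduces the unmet requirement when it is added, and none is removed. The decoder therefore recovers the coalitions and the order, with no larger makespan. The output can thus serve as a starting point for a sampler.

## V. Conclusions

We gave an almost-linear-time approximation scheme for Euclidean MRTA with tight coordination, for a fixed team size, dimension, and speed ratio. In this setting, synchronization does not prevent arbitrarily good approximation in polynomial time.

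The constants make the algorithm impractical, and we report no experiments. The theorem also gives no new guarantee for the iterations of Discrete MBD itself. Natural next cases are unbounded speed ratios, environments with obstacles, and large teams drawn from a few species.

## VI. Appendix

We first describe schedules in a form that can be reversed in time. Three supporting lemmas then lead to Theorem 2, and a fourth to Theorem 1.

### A. Traces

Fix an optimal solution. A *class* consists of the tasks of one station that it assigns to one coalition. Let $c=c(R,d)$ be the exponent obtained in Lemma 1, and define
$$k^{(0)}=1,\qquad k^{(l+1)}=(Dk^{(l)})^c/\varepsilon .$$
The total duration of all tasks is $O(C)$. Hence, for some $l<1/\varepsilon$, the classes with size in $(k^{(l)},k^{(l+1)}]$ have total duration $O(\varepsilon C)$. Set
$$k=k^{(l)},\qquad m=(Dk)^c,\qquad n=4D^2k^{(1/\varepsilon)}\ge4D^2m .$$
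All three are polylog.

Each task in a class of size at most $k$ gets its own *rigid post*. Each larger class gets one *fluid post*. A post inherits the location, duration, and coalition of its tasks. It is attached as a leaf to the cube that owns its station, and its *scale* is the side of that cube.

A *trace* moves the robots continuously from their depots back to their depots, within their speed limits. At each time it also assigns each robot a leaf. This is either a cell whose closure contains the robot, or a post at which the robot stands.

Leaves change by finitely many *hops*, either between cells sharing a facet or between a post and the cell containing it. A hop takes place *at* the smallest cube above both leaves, and its *scale* is the side of that cube. Its *crew* is the set of robots whose leaves lie below that cube.

During a *pause*, all robots keep their positions and leaves. We separate simultaneous occurrences by pauses of arbitrarily small total length, which we ignore.

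A *session* of a post is a maximal interval during which its whole coalition is at the post. A trace is *valid* if:

- each rigid post has a designated session at least as long as its duration;
- the sessions of each fluid post have total length at least the total duration of its class.

The optimal solution gives a valid *initial trace*. Robots travel in straight lines and occupy a post only while executing a task. This trace does not depend on the shift, although the cubes of its hops do.

The initial trace has $O(C)$ hops between cells. Each crosses a fixed grid hyperplane, which bisects the cubes of side $s$ with probability at most $2/s$. Its hops to and from posts have total scale $O(C)$. So the total scale $\mu$ of all its hops satisfies
$$\mathbb E\mu=O(DC).\tag{3}$$

### B. Supporting Lemmas for Theorem 2

**Lemma 1.** *There is a valid trace with at most $m$ hops at each cube such that:*

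*(A) it is longer than the initial trace by $O(\eta\mu)$;*

*(B) its new hops have total scale $O(D\eta\mu)$;*

*(C) every other hop has the same cube, crew, crew positions, and crew leaves as in the initial trace, up to exchanging "before" and "after".*

*Proof.* Consider a hop at a cube $Q$ of side $s$. Call a post *large* if its scale exceeds $\eta s$. We give each crew member a *tag*.

- At a large post, the tag is the post. For a rigid post it also includes a bit saying whether the designated session is in progress.
- Otherwise, the tag is a dyadic cube of side $\eta s$ whose closure contains the robot. We take the cube above its leaf if $\eta s\ge1$, and a cube inside its cell if $\eta s<1$.

The *signature* of the hop lists the crew and their tags just before and just after it. There are at most $K=(O_\varepsilon(1)\,k\,\eta^{-d})^{2R}$ signatures at $Q$.

Call a position together with a leaf a *situation*. A *connector* moves a robot between two situations with the same tag. At a large post the robot stays still. Otherwise it leaves its post, if any, moves straight within the tag cube, and enters its new post, if any. This takes time $O(\eta s)$. It makes $O(\eta s/s')$ hops of each scale $s'\le\eta s$, for a total scale of $O(D\eta s)$.

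*Reversal.* Suppose that hops $e,e'$ at $Q$, at times $t<t'$, have the same signature and crew $G$. Suppose also that some cube $P\supseteq Q$ holds no other robot at time $t$, and that no hop at a proper ancestor of $P$ occurs in $[t,t']$. Then $P$ holds exactly $G$ throughout $[t,t']$.

Let $X,Y$ be the situations of $G$ just before and after $e$, and let $X',Y'$ be those for $e'$. Replace the motion of $G$ from $X$ to $Y'$ by:

1. connectors from $X$ to $X'$;
2. the old motion from $Y$ to $X'$, run backward;
3. connectors from $Y$ to $Y'$.

The other robots keep their motion but stand still during the connectors. Insert a pause of length $\eta s$ before the first connectors and another after the last. The hops $e$ and $e'$ disappear.

*The new trace is valid.* During $[t,t']$, posts below $P$ are visited only by $G$, and other posts are not visited by $G$. Hence no post loses session time. A designated session survives unless its post is below $P$ and its closure contains $t$ or $t'$. In that case the post is below $Q$, and there are two possibilities.

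- If the post is large, equality of the bits forces the session to contain $[t,t']$ in its interior. Its coalition never moves, so the session survives.
- Otherwise its duration is at most $\eta s$. One of the two pauses then supplies a sufficiently long session, which we designate.

*Accounting.* Every hop in $(t,t')$ is at a cube inside $P$ or disjoint from $P$. Its crew is therefore contained in $G$ or disjoint from $G$, which preserves (C).

A reversal reduces the total scale of all hops by $2s-O(D\eta s)\ge s$. So repeated reversals terminate, and their values of $s$ sum to at most $\mu$. This proves (A) and (B).

*Counting.* Suppose that no reversal is possible. Let $m_h$ be the largest number of hops at one cube with crew size at least $h$, so $m_{R+1}=0$.

Fix $Q$ and $P\supseteq Q$. Consider the hops at $Q$ with crew size $h$ for which $P$ is the largest cube holding only the crew. The hops at proper ancestors of $P$ divide time into windows. Within one window, the hops under consideration have distinct signatures.

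If $P$ is the root, there is one window. Otherwise, in any window containing such a hop, the parent of $P$ holds more than $h$ robots throughout. The hop that opens the window, if there is one, therefore has crew size greater than $h$. So there are at most $1+Dm_{h+1}$ such windows. Summing over $P$ gives
$$m_h\le m_{h+1}+(D+1)K(1+Dm_{h+1}).$$
Thus $m_1\le(3D^2K)^R$. Since $1/\eta\le D^3$ for large $T$, this is at most $(Dk)^c$ for some $c$ depending only on $R$ and $d$. ∎

**Lemma 2.** *After adding pauses of total length $O(\varepsilon C)$ to this trace, every task can be executed without interruption during a session of its post, with executions at the same post disjoint.*

*Proof.* Only fluid posts need attention. Each session begins with a hop at the post's cube, so a post has at most $m$ sessions.

For a class of $k'$ tasks of duration $\delta$, either lengthen every session by $\delta$, or lengthen one session by $k'\delta$. In both cases all $k'$ tasks fit. The cheaper option costs at most $\min\{m,k'\}\delta$.

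This is at most $\varepsilon k'\delta$ when $k'>k^{(l+1)}=m/\varepsilon$. The remaining fluid classes cost $O(\varepsilon C)$ in total, by the choice of $l$. ∎

Call the result the *final trace*. We take task start times to be distinct from each other and from hop times. A robot's timer is the remaining time of the task it is executing, or 0 if there is none.

**Lemma 3.** *Each cube $Q$ of side $s$ can be given a* palette *of polyloglog many states with the following properties. Their positions lie in the closure of $Q$, their timers lie in $[0,s]$, and their coordinates are multiples of $\eta s$. The lowest corner with timer 0 is included. If $\kappa(e)$ is the largest distance from a crew member's state at hop $e$ to the palette of its cube, then in the final trace*
$$\mathbb E\sum_e\kappa(e)=O(\varepsilon C).$$

*Proof.* Let $q$ be the least power of two with $q\ge(\log D)^2$. The palette contains all combinations of a position and a timer from the following lists. The timers are the multiples of $s/q$ in $[0,s]$. The positions are the grid of spacing $s/q$ in the closure of $Q$, together with $d$ *anchors*, one on each bisecting hyperplane.

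To define the anchors, fix a grid hyperplane. Each hop of the initial trace across it belongs to a unit facet. The dissection induces a hierarchy of $(d-1)$-dimensional dyadic cubes on the hyperplane.

The anchor of a unit facet is its lowest corner. A larger cube in this hierarchy inherits the anchor of its child with the most hops, with ties broken by a fixed rule. The cube $Q$ uses the anchors of its $d$ central cross-sections, rounded to multiples of $\eta s$.

We always have $\kappa(e)=O(s/q)$. So new hops contribute $O(D\eta\mu)$, and the original hops to and from posts contribute $O(C/q)$.

Call $Q$ *crowded* if the initial trace has more than $M=m/\eta$ hops at $Q$. At most $m$ hops remain at such a cube, so crowded cubes contribute $O(\eta\mu)$.

It remains to consider an original hop between cells, at a point $x$, whose cube is not crowded. Call $s$ *resonant* for this hop if, at that moment of the initial trace, some robot either

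- is at a distance in $(\eta s,\sqrt d\,s]$ from $x$, or
- is at a post whose duration lies in $(\eta s,s]$.

There are $O(\log(1/\eta))$ resonant powers of two, and they do not depend on the shift.

If the scale $s$ of the hop is not resonant, Lemma 1(C) shows that all crew members are within $\eta s$ of $x$ and have timers at most $\eta s$. Writing $a_s$ for the anchor on the crossed hyperplane before rounding, we obtain
$$\kappa(e)=O\Big(\eta s+\frac sq\,\mathbb I\{s\text{ resonant}\}+\min\Big\{\frac sq,\|x-a_s\|\Big\}\Big).\tag{4}$$

Condition on the coordinates of the shift parallel to the hyperplane. This fixes the chain $I_1\subset I_2\subset I_4\subset\cdots$ of dyadic cubes on the hyperplane that contain the hop, and it fixes their anchors. The scale still equals $s$ with probability at most $2/s$. If it equals $s$ and the cube is not crowded, then $I_s$ contains at most $M$ hops.

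Call $s'$ a *switch* if $s'=1$ or if $I_{s'}$ inherits its anchor from a child other than $I_{s'/2}$. At each switch after the first, the number of hops at least doubles. So at most $1+\log M$ switches are relevant.

If $s'$ is the last switch not exceeding $s$, then $\|x-a_s\|=O(s')$. Moreover,
$$\sum_{s\ge s'}\frac1s\min\Big\{\frac sq,s'\Big\}\le\frac{\log q+2}{q},$$
where the sum is over powers of two. The expected contribution of (4) is therefore
$$O\Big(\eta D+\frac{\log(1/\eta)+\log M\,\log q}{q}\Big)=O(\varepsilon),$$
because $\log M=O_\varepsilon(\log D)$ and $T$ is large.

There are $O(C)$ such hops. By (3), we also have $\mathbb E[D\eta\mu]=O(\varepsilon C)$. This completes the proof. ∎

### C. Proof of Theorem 2

**(Step 1: events)** The tasks of a station are interchangeable, so rename them to start in the order of $u$.

A robot in a cell has that cell as its address. Robots at posts of a station all have that station's *current* task as their address. The current task is initially the first one, and it advances to the next task just before that task starts. Thus the whole coalition of task $j$ has address $j$ when $j$ starts. A robot with an address in $A$ has a state within distance $O(s_A)$ of $(z_A,0)$.

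An *event* is a hop or an advance that moves robots to a different terminal region. It takes place *at* the smallest region $A$ containing both addresses, and it has scale $s_e=s_A$. We give a *target* state to every robot in $A$. There are two cases.

- The event is a hop at the cube of $A$. The targets are the nearest palette states, at distance at most $\kappa(e)$.
- Otherwise, the event crosses the unique cut of the next level inside $A$. The targets are $(z_A,0)$, and we set $\kappa(e)=O(s_A)$.

A hop across a given cut takes place at one of at most $D$ cubes whose addresses straddle it. So the cut is crossed by at most $Dm$ hops and one advance. Hence each region has at most $3Dm$ events. Events of the second kind have total scale $O_\varepsilon(D^3mC/\Lambda)=O(\varepsilon C)$.

Treat the start and end of the trace as events above the root, with scale $s_0$. Their targets are the rounded depot states, which we add to the root palette. For these two events, $\kappa(e)=O(\eta s_0)$. Lemma 3 and (3) now give
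$$\mathbb E\sum_{\text{events }e}\big(\kappa(e)+\eta s_e\big)=O(\varepsilon C).\tag{5}$$

**(Step 2: reference plans)** For a region $A$, divide time at the events above $A$. The set of robots in $A$ is constant on each resulting interval. Each interval on which this set is nonempty gives one reference piece, with that set as its group.

At an endpoint $e$ of the interval, prescribe the targets of $e$ if $s_A\ge\eta s_e$. Otherwise prescribe $(z_A,0)$ for all members.

These states are legal. Apart from $(z_A,0)$, they come from $O(\log(1/\eta))$ palettes. The number of distinct types is therefore at most a polyloglog bound, which we take as $\chi$.

For terminal $A$, the piece is the corresponding part of the trace, with transfers to the prescribed states at both ends. We then cap it.

For nonterminal $A$, the events at $A$ divide the interval further. Each subinterval is a step with one reference piece from each occupied child. We compose these steps. The number of pieces and the number of steps are both at most $3Dm(D+1)+1\le n$. This proves properties 1 and 2.

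**(Step 3: duration)** Without transfers and capping, every reference piece would last exactly as long as its interval. Capping only shortens pieces. So the root duration exceeds the length of the final trace by at most the sum of all transfers.

Fix an event $e$, and follow one robot down through the pieces that start or end at $e$.

- While both a piece and its child use the targets of $e$, the transfer takes no time. The same holds between the two steps that meet at $e$.
- There is at most one change from the targets to a corner, or to the true state in a terminal region. It costs $O(\kappa(e)+\eta s_e)$.
- All later transfers cost $O(s_A)$ with $s_A<\eta s_e$. They form a geometric series with sum $O(\eta s_e)$.

Thus the transfers at $e$ total $O(\kappa(e)+\eta s_e)$. By Lemmas 1 and 2, (3), and (5), the root duration is at most OPT plus a nonnegative random variable with expectation $O(\varepsilon C)$. Markov's inequality gives property 3. ∎

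### D. Proof of Theorem 1

Fix a shift for which Theorem 2 holds. Write $t^*$ for the durations of reference pieces, and $t^*_{\rm root}$ for that of the root piece.

Consider a block, and give the reference pieces of its top a vector $y$ of allowed prices. A reference piece in the block is *old* if it has the same group as the top piece containing it, and *young* otherwise.

Let $t$ assign arbitrary durations to the reference pieces of the bottoms. Keep the reference durations at terminal regions, and keep the reference pattern of composition. The duration of a top piece $\pi$ is then
$$T^{\rm old}_\pi(t)+T^{\rm young}_\pi(t).$$
The first term sums the transfers within old pieces and the durations of old bottom and terminal pieces. The second sums the durations of the outermost forks. Define
$$\Phi_y(t)=\sum_\pi y_\pi\big(T^{\rm old}_\pi(t)+(1+\varepsilon)T^{\rm young}_\pi(t)\big).$$
Let $S$ be the sum of $s_A$ over the regions of the block.

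**Lemma 4.** *For each bottom, choose a stored plan together with a type-preserving matching to its reference pieces. Let $t$ be the resulting durations. Then a plan is stored at the top for the reference types with prices $y$, and its cost is at most $\Phi_y(t)+O(nS/\Lambda)$.*

*Proof.* Give each old piece the price of its top piece. Give deadlines to the young pieces from the bottom up. Each receives the smallest allowed deadline that is at least its nominal duration. At bottoms and terminal regions, use the actual duration instead.

Such a deadline exists for a polylog $\Gamma$. Indeed, the block has polylog many pieces, its bottom and terminal pieces are capped, and its transfers connect legal states.

These labels form requests, and the reference pattern obeys the rules in (c). Each rounding replaces a number $x$ by at most $(1+\varepsilon/(4H))(x+s_A/\Lambda)$. There are at most $2H$ nested roundings, so their combined factor is at most $1+\varepsilon$. The additive terms total $O(nS/\Lambda)$.

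Steps (a)–(c) minimize over choices that include this one, and capping cannot increase the cost. ∎

We now show that stored plans compete with the reference plans. Call a fork in the block *low* if the next boundary level is fewer than $g$ levels below its region, and *high* otherwise. Let $Y$ be the total reference duration of the parts of all forks in the block. Let $Y_{\rm low}$ be the same sum over low forks.

**Claim.** *For every top $A$ and every allowed price vector $y$, a plan is stored for the reference types with prices $y$. Its durations $t^y$, matched to the reference pieces by type and price, satisfy*
$$\langle y,t^y\rangle\le\langle y,t^*\rangle+E(A),\tag{6}$$
*where $E(A)$ does not depend on $y$ and*
$$E(A)=\sum_{B\text{ bottom}}E(B)+O\big(\varepsilon Y+Y_{\rm low}+n^2S/\Lambda\big).\tag{7}$$

We prove the claim by induction on the blocks in Steps 1–3, and conclude in Step 4.

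**(Step 1: simplifying low forks)** Obtain $\Psi_y\ge\Phi_y$ by evaluating each low fork as the sum of its parts instead of their maximum. By induction on nesting, these replacements add at most $Y_{\rm low}$ to the total duration of the top pieces at $t^*$. Prices are at most $2^R$, so
$$\Psi_y(t^*)\le\langle y,t^*\rangle+O(\varepsilon Y+Y_{\rm low}).\tag{8}$$

The function $\Psi_y$ is a maximum of affine functions, one for each choice of a part in every high fork. Consequently, each subgradient $\xi$ has the following form. On an old bottom piece within $\pi$, it equals $y_\pi$. On a young bottom piece within $\pi$, it lies in $[0,(1+\varepsilon)y_\pi]$.

**(Step 2: convex combinations)** For each bottom $B$, let $\mathcal M_B$ be the finite set of its vectors $t^{y'}$, over all allowed prices $y'$. These exist by induction.

Let $\bar t$ minimize $\Psi_y$ over $\prod_B\operatorname{conv}\mathcal M_B$. By first-order optimality, some subgradient $\xi$ at $\bar t$ satisfies $\langle\xi,\bar t\rangle\le\langle\xi,t\rangle$ for all $t$ in this product.

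Round $\xi$ up to multiples of $\varepsilon$, obtaining $\hat\xi$. Old coordinates do not change. A young piece has a smaller group than its top piece, so its price limit is at least twice as large. Hence $\hat\xi$ is an allowed price vector at every bottom. Applying (6) at the bottoms gives
$$\langle\xi,\bar t\rangle\le\langle\xi,t^{\hat\xi}\rangle\le\langle\hat\xi,t^{\hat\xi}\rangle\le\langle\hat\xi,t^*\rangle+\sum_BE(B).$$

We use the following fact:

> (∗) If reference pieces share a robot and none contains another, their total duration is at most that of any reference piece containing them all.

It follows by induction, since each step has only one part containing that robot.

Every young bottom piece lies in a part of an outermost fork. By (∗), the young bottom pieces have total reference duration at most $RY$. Hence $\langle\hat\xi-\xi,t^*\rangle\le\varepsilon RY$. The subgradient inequality now gives
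$$\Psi_y(\bar t)\le\Psi_y(t^*)+\langle\xi,\bar t-t^*\rangle\le\Psi_y(t^*)+\varepsilon RY+\sum_BE(B).\tag{9}$$

**(Step 3: returning to actual plans)** Let $f$ be the number of high forks. The function $\Psi_y$ depends on $t$ only through $N\le1+Rf$ linear forms:

- for each part of a high fork, the total duration of the bottom pieces for which it is the innermost enclosing part of a high fork;
- one weighted sum over the bottom pieces that lie in no high fork.

The Shapley–Folkman lemma [17] states that every point in a sum of convex hulls of finite sets in $\mathbb R^N$ has a representation in which all but at most $N$ summands belong to the sets themselves.

Apply it to the images of the sets $\mathcal M_B$ under these forms. We obtain $t'\in\prod_B\operatorname{conv}\mathcal M_B$ with $\Psi_y(t')=\Psi_y(\bar t)$, and with $t'_B\in\mathcal M_B$ for all but $N$ bottoms.

Replace each exceptional component by any element of $\mathcal M_B$. Let $s$ be the side at the next boundary level. Stored pieces are capped, so each replacement changes at most $n$ coordinates, by $O(\Lambda s)$ each. The total increase in $\Psi_y$ is $O(Nn\Lambda s)$.

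Each region has at most $n$ forks. The top, and every region with a high fork, has $s_A\ge2^gs=\Lambda^2s$. Therefore $Ns=O(nS/\Lambda^2)$, and the increase is $O(n^2S/\Lambda)$.

We now have one stored plan for each bottom. Lemma 4, together with (8) and (9), proves (6) and (7). If the block has no bottoms, Lemma 4 and (8) already suffice, which starts the induction.

**(Step 4: summing the errors)** Fork parts that contain a given robot and have a given group size cannot contain one another. By (∗), the sum of $Y$ over all blocks is at most $R^2t^*_{\rm root}=O(C)$.

A given level is low for at most $g$ of the $H=g/\varepsilon$ offsets. So for some offset, the sum of $Y_{\rm low}$ is $O(\varepsilon C)$.

Each region belongs to at most two blocks. By (2) and $\Lambda\ge n^2D^2$, the terms $n^2S/\Lambda$ sum to $O_\varepsilon(C/D)=O(\varepsilon C)$.

Applying (6) at the root with price 1 gives a piece of duration $\mathrm{OPT}+O(\varepsilon C)$. Restoring the depots and undoing the rounding costs another $O(\varepsilon C)$.

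With $\lceil\log2R\rceil$ shifts for each sub-instance, all sub-instances succeed with probability at least $1/2$. For the correct guess, $C$ is less than twice the original optimum. Rescaling $\varepsilon$ therefore gives the stated ratio.

Finally, there are $O(\log T)$ guesses, $H$ offsets, and $O_\varepsilon(TD)$ regions. Each region takes time $2^{\mathrm{polyloglog}}$. Plans are stored as pointers together with their piece durations, and only the root plans are expanded. This gives the running time. There are $O_\varepsilon(T^d)$ shifts, which gives the deterministic bound. ∎
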